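# Valid Out-of-Bag Conformal Prediction with a Fixed Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-bag predictions turn a bagged ensemble into prediction intervals at no additional training cost. The jackknife+-after-bootstrap does so with distribution-free coverage $1-2\alpha$, but its guarantee requires the number of models to be drawn from a specific binomial distribution. In practice, this number is fixed. We determine whether the randomization is needed. For the ordinary bootstrap, and for subsamples containing more than half of the data, it is not: the guarantee holds for every fixed ensemble size, base algorithm and aggregation rule. The threshold of one half is exact for the sharp form of the guarantee. For subsamples of any size $m$, we prove coverage $1-2\alpha-3(1+\ln n)/m$, uniformly in the ensemble size, and we show by i.i.d. counterexamples that some loss is unavoidable.

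## 1 Introduction

Conformal prediction converts a learning algorithm into prediction sets that are valid whenever the data are exchangeable [1, 2]. Bagged ensembles, such as random forests [3], are well suited to this task. Each of their $B$ models is trained on a random *bag* of the $n$ training points, so every point can be scored by the models that did not see it. The jackknife+-after-bootstrap (J+aB) of Kim, Xu and Barber [4] builds an interval $\widehat C^\alpha$ from these out-of-bag scores and guarantees
$$\mathbb P\{Y_{n+1}\in \widehat C^\alpha(X_{n+1})\}\ge 1-2\alpha. \tag{1}$$
However, (1) is proved only for a random ensemble size. For bootstrap samples of size $m$, it requires $B\sim\mathrm{Binomial}\big(\tilde B,(1-\frac1{n+1})^m\big)$ for some integer $\tilde B$. When $B$ is fixed, the test point is missing from exactly $B$ bags, while a training point is missing from a random number of them, and the symmetry argument breaks down. The analysis of [4] leaves open whether (1) holds for fixed $B$ without further assumptions.

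**Contributions and outline.** We answer this question by replacing the symmetry among all $n+1$ points with couplings that exchange two points at a time. Coverage is then controlled by the smallest eigenvalue of an operator built from these couplings. For the bootstrap and for subsamples of size $m>n/2$, we construct couplings for which this operator is positive semidefinite. This gives the miscoverage bound
$$\frac{2\lfloor\alpha(n+1)\rfloor-1}{n+1}<2\alpha$$
for every $B$ and every $\alpha\ge 1/(n+1)$. We also show that this sharp bound fails for every $m\le n/2$. These results are in Section 3, after preliminaries in Section 2.

In Section 4, we treat bags of any size and show that the loss in (1) is $O(\log n/m)$, whatever the value of $B$. In Section 5, we show that (1) itself can fail for small subsamples. For $m=1$, the miscoverage can approach $1/4$ even at $\alpha=1/(n+1)$. For aggregation rules that may use the order of the models, the loss of Section 4 is optimal up to the logarithm when $m/n$ is small.

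**Related Work.** Out-of-bag prediction intervals were proposed by Johansson et al. [5], and Zhang et al. [6] proved asymptotic coverage under consistency assumptions. The closest work to ours is [4]. Besides the result for binomial $B$, it gives a guarantee for fixed $B$ that assumes a stable aggregation rule and inflates the interval. Gupta, Kuchibhotla and Ramdas [7] extend the method to general scores, including quantile regression forests, and their guarantee also uses a random number of models. Our positive results apply to all these scores, with no stability assumption and no inflation.

These methods descend from cross-conformal prediction [8] and from the jackknife+ and CV+ of Barber et al. [9]. See [10] for a recent treatment and [11] for training-conditional guarantees. The proof in [9] counts the players of a tournament who win almost all of their games, and [4] uses the binomial law to place all $n+1$ points in one tournament. We keep the counting of games from [9], but do not require them to belong to a common tournament. The eigenvalue step that replaces this requirement is in the spirit of Hoffman's ratio bound. It uses the spectrum of the Kneser graph, as in Lovász's proof of the Erdős–Ko–Rado theorem [12].

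## 2 Preliminaries in Out-of-Bag Prediction

Let $N=n+1$, and let $Z_i=(X_i,Y_i)$, $i\in[N]$, be exchangeable. The last point is the test point. For $\alpha\in(0,1)$, we write $k=\lfloor\alpha N\rfloor$. We assume $k\ge1$, since otherwise the sets below contain every label.

**Resampling.** A *bag* $S$ is a finite sequence of training indices, and $Z_S$ is the corresponding sequence of data points. A *resampling law* is a distribution on bags that is invariant under relabeling of the indices. The two main examples are the *bootstrap*, which makes $m$ uniform draws with replacement, and *subsampling*, which makes $m$ uniform draws without replacement. The bags $S_1,\dots,S_B$ are i.i.d. and independent of the data, and $B$ is deterministic.

**Out-of-bag sets.** Let $O_i=\{b:i\notin S_b\}$. For an arbitrary measurable real-valued function $s$, define the scores
$$s_i(z)=s\big(z;\,(b,Z_{S_b})_{b\in O_i}\big).$$
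This form covers every base algorithm and every aggregation rule, symmetric or not. Randomized algorithms are covered by conditioning on their seeds. The out-of-bag prediction set is
$$C^\alpha(x)=\Big\{y:\ 1+\sum_{i=1}^n\mathbf 1\{s_i(Z_i)\ge s_i(x,y)\}>k\Big\}.$$
It misses $Y_N$ exactly when $R\le k$, where
$$R=1+\sum_{i=1}^n\mathbf 1\{s_i(Z_i)\ge s_i(Z_N)\}.$$

**The J+aB interval.** In regression, let $\hat\mu_{-i}$ aggregate the models indexed by $O_i$, and let $e_i=|Y_i-\hat\mu_{-i}(X_i)|$. The interval $\widehat C^\alpha(x)$ runs from the $k$-th smallest of the values $\hat\mu_{-i}(x)-e_i$ to the $k$-th largest of the values $\hat\mu_{-i}(x)+e_i$. If $y$ lies outside it, at most $k-1$ indices satisfy $e_i\ge|y-\hat\mu_{-i}(x)|$. Thus $\widehat C^\alpha\supseteq C^\alpha$ for the absolute residual score. We prove our guarantees for $C^\alpha$ and our counterexamples for $\widehat C^\alpha$, so that each result applies to both.

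## 3 Coverage with a Fixed Number of Bags

### 3.1 Valid Coverage via Pairwise Couplings

For $i\in[N]$, let $\mathbb P_i$ be the resampling law on $[N]\setminus\{i\}$. This is the law a bag would have if $i$ were the test point. We compare these laws two at a time.

**Definition 1** (Compatible coupling). For $i\ne j$, a coupling of $S\sim\mathbb P_i$ and $S'\sim\mathbb P_j$ is *compatible* if, almost surely, either $S=S'$, or both $j\in S$ and $i\in S'$.

Under a compatible coupling, the two points are compared using the same models, whichever of them is the test point. Fix one such coupling for each unordered pair. Let $\mathcal H_i$ be the space of mean-zero functions in $L^2(\mathbb P_i)$, and define $A_{ij}:\mathcal H_j\to\mathcal H_i$ by
$$\langle u,A_{ij}v\rangle=\mathbb E[u(S)v(S')].$$
These operators form an instance of the following object.

**Definition 2** (Pair system and defect). A *pair system* $M$ consists of real Hilbert spaces $\mathcal G_1,\dots,\mathcal G_N$ and operators $M_{ij}:\mathcal G_j\to\mathcal G_i$, $i\neq j$, with $\|M_{ij}\|\le1$ and $M_{ji}=M_{ij}^*$. For $J\subseteq[N]$ and $x_i\in\mathcal G_i$, write
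$$M_J[x]=\sum_{i,j\in J,\ i\ne j}\langle x_i,M_{ij}x_j\rangle .$$
We say that $M$ has *defect at most $\Lambda$ on $J$* if $M_J[x]\ge-\Lambda\sum_{i\in J}\|x_i\|^2$ for all $x$.

Tensor products are taken blockwise, so that $(A\otimes M)_{ij}=A_{ij}\otimes M_{ij}$.

**Theorem 1** (Coverage from the defect). *Let $A$ arise from compatible couplings, and let $\Lambda\ge1$. If $A^{\otimes\ell}$ has defect at most $\Lambda$ on $[N]$ for all $1\le\ell\le B$, then*
$$\mathbb P\{Y_N\notin C^\alpha(X_N)\}\le\frac{2k-2+\Lambda}{n+1}.$$

The couplings appear only in the analysis. We are therefore free to choose them so that the defect is small.

### 3.2 Application to the Bootstrap

Let $\pi_u$ be the probability that the set of indices appearing in a bag equals a given subset of $[n]$ of size $u$.

**Definition 3** (Top-heavy law). A resampling law is *top-heavy* if $\pi_u\le\pi_{N-u}$ for all $1\le u<N/2$.

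**Lemma 1** (Examples). *The following laws are top-heavy:*

1. *subsampling with $m>n/2$;*
2. *the bootstrap with $m\ge n$;*
3. *any resampling law in which the indices appear independently, each with probability at least $1/2$, such as the Poisson bootstrap.*

**Lemma 2** (Positive couplings). *Every top-heavy law has compatible couplings for which $A^{\otimes\ell}$ has defect at most $1$ on $[N]$, for all $\ell\ge1$.*

The obvious compatible coupling swaps $i$ and $j$ and leaves the rest of the bag unchanged. Ours does the opposite: whenever the two bags differ, it makes the sets of points that they leave out *disjoint*. There is room to do so when a bag covers at least half of the $N$ points. Theorem 1 and Lemma 2 give our main result.

**Theorem 2** (Validity for a fixed ensemble size). *Suppose that the resampling law is top-heavy. For every $n$, every $B$, every score function and every exchangeable distribution of the data,*
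$$\mathbb P\{Y_N\notin C^\alpha(X_N)\}\le\frac{2k-1}{n+1}<2\alpha. \tag{2}$$

In particular, J+aB with the ordinary bootstrap satisfies (1) for any prespecified number of models. The same holds for the quantile out-of-bag method of [7].

### 3.3 Tightness and the Threshold at One Half

**Example 1** (Regular tournament). We adapt the extremal tournament of [9]. Let the data be a uniformly random ordering of $N$ known distinct values, and suppose that $2k-1\le N$. Fix a tournament in which $2k-1$ of the values each lose to exactly $k-1$ of the others in this group, and beat every value outside it.

Use the bootstrap, or subsampling with $m<n$. As $B\to\infty$, the bags in $O_i$ contain every value except $Z_i$ and $Z_N$, with probability tending to one. The score can then identify this unordered pair, and assign $1$ to its winner and $0$ to its loser. The miscoverage tends to $(2k-1)/N$, so (2) cannot be improved.

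The condition $m>n/2$ cannot be improved either, even under the symmetry assumptions of [4]. We call an instance *symmetric* if the base algorithm ignores the order of its training points and the aggregation rule ignores the order of the models.

**Theorem 3** (Exact threshold). *Consider subsampling with $1\le m\le n/2$, and let $\alpha=1/(n+1)$. There is a symmetric instance with i.i.d. data and fixed $B$ for which*
$$\mathbb P\{Y_N\notin\widehat C^\alpha(X_N)\}>\frac1{n+1}.$$
*Hence subsampling satisfies (2) on all instances if and only if $m>n/2$.*

## 4 Extension to Small Bags

Below the threshold, the left-out sets cannot be made disjoint. We instead use the *independent coupling*, in which $S$ and $S'$ are conditionally independent when they differ. Let $p>0$ be the probability that a given training index appears in a bag. Let $H_r=\sum_{t=1}^r1/t$, with $H_0=0$.

**Lemma 3** (Harmonic defect). *Let $A$ arise from the independent couplings for the bootstrap or for subsampling. For all $\ell\ge1$ and all nonempty $J$, the system $A^{\otimes\ell}$ has defect at most $3H_{|J|-1}/p$ on $J$.*

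The bound does not grow with $\ell$. A new bag can add to the defect only when it meets $J$. In that case fewer indices of $J$ are left out of it, and the drop in the harmonic number pays for the addition.

**Theorem 4** (Bags of any size). *Consider the bootstrap or subsampling with any $m\ge1$, and let $\bar m=np$ be the expected number of distinct points in a bag. For every $B$, every score function and every exchangeable distribution of the data,*
$$\mathbb P\{Y_N\in C^\alpha(X_N)\}\ge1-2\alpha-\frac{3(1+\ln n)}{\bar m}.$$

For subsampling, $\bar m=m$. Thus (1) holds asymptotically as soon as $m/\log n\to\infty$. This includes half-sampling and all sizes $m=n^\beta$ with $0<\beta<1$.

## 5 Undercoverage with Small Subsamples

We now show that the additional term in Theorem 4 cannot be dropped. When $B$ is fixed, the aggregation rule learns how many bags contain the held-out point. For small bags, such counts allow the different out-of-bag ensembles to agree on an ordering of the training points. They can use the parity of this ordering to fail simultaneously.

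**Theorem 5** (Failure of the $1-2\alpha$ guarantee). *Consider subsampling with $1\le m<n$. In each case below, there is an instance with i.i.d. data and fixed $B$ for which $\widehat C^\alpha$ has at least the stated miscoverage.*

1. *For $m=1$, any $\alpha\ge1/(n+1)$ and any $\epsilon>0$: a symmetric instance with miscoverage $1/4-\epsilon$.*
2. *For any $m$ and $\alpha=1/(n+1)$: a symmetric instance with miscoverage $\frac1{13}(n/m)^{1/6}\alpha$.*
3. *For any $m$ and any $\alpha\ge1/(n+1)$: an instance whose aggregation rule uses the order of the models, with miscoverage $\frac1{17}\sqrt{\alpha/m}$.*

Parts 1 and 2 satisfy every assumption of [4] except that $B$ is fixed. They rule out any miscoverage bound $C\alpha$ with $C$ independent of $n/m$. In part 3, the choice $\alpha=1/(68^2m)$ is allowed when $m\le n/68^2$ and gives miscoverage at least $4\alpha=2\alpha+\Omega(1/m)$. In this range, Theorem 4 is therefore optimal up to a factor $O(\log n)$.

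We do not know whether this logarithm is needed, or the exact ratio $m/n$ at which (1), rather than its sharp form (2), first fails. Our counterexamples also use purpose-built aggregation rules, and do not show that simple averaging undercovers.

## Outline of the Appendix

Appendix A.1 proves the results of Section 3, Appendix A.2 those of Section 4, and Appendix A.3 those of Section 5. Apart from the central limit theorem, we rely on two published facts.

**Fact 1** [12]. For $1\le d\le N/2$, the Kneser graph, which joins two $d$-subsets of $[N]$ when they are disjoint, has smallest adjacency eigenvalue $-\binom{N-d-1}{d-1}$.

**Fact 2** [13, 14]. Under the bootstrap and under subsampling, the indicators $\mathbf 1\{j\in S\}$ are negatively associated. In particular, if $t$ is a sum of some of them and $\mu=\mathbb Et$, then $\mathbb E x^t\le e^{-\mu(1-x)}$ for $x\in[0,1]$.

## A Proofs

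For a sequence $S$ of indices in $[N]$, let $D(S)$ be the set of indices in $[N]$ that do not appear in it. By invariance under relabeling, $\mathbb P_i(S)$ takes the same value for all $i\in D(S)$. We denote this value by $\nu(S)$. Sums over $S$ range over sequences with $D(S)\ne\emptyset$.

### A.1 Proofs of Section 3

**Proof of Theorem 1.** Fix the values $z_1,\dots,z_N$. Let $\omega$ be a list of $B$ bags avoiding $i$. For $j\ne i$, let $L_{ij}(\omega)$ indicate that $z_j$ scores at least as high as $z_i$ under the score built from the bags of $\omega$ that avoid $j$. Define
$$f_i(\omega)=\mathbf 1\Big\{\sum_{j\ne i}L_{ij}(\omega)\le k-1\Big\},\qquad a_i=\mathbb E_{\omega\sim\mathbb P_i^{\otimes B}}f_i(\omega),\qquad a=\sum_{i=1}^Na_i .$$
By exchangeability and invariance under relabeling, the expectation of each $a_i$ over the data equals $\mathbb P\{R\le k\}$. It suffices to prove $a\le2k-2+\Lambda$.

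For each pair $i\ne j$, couple $\omega\sim\mathbb P_i^{\otimes B}$ and $\omega'\sim\mathbb P_j^{\otimes B}$ by using the compatible coupling independently for each bag. We bound
$$\Sigma=\sum_{i\ne j}\mathbb E[f_i(\omega)f_j(\omega')]$$
from both sides.

*Upper bound.* The bags of $\omega$ that avoid $j$ are the bags of $\omega'$ that avoid $i$, with the same labels $b$. Both comparisons therefore use the same score function, so $L_{ij}(\omega)+L_{ji}(\omega')\ge1$. Hence
$$f_i(\omega)f_j(\omega')\le f_i(\omega)L_{ij}(\omega)+f_j(\omega')L_{ji}(\omega').$$
Summing over ordered pairs gives
$$\Sigma\le2\sum_i\mathbb E\Big[f_i\sum_{j\ne i}L_{ij}\Big]\le2(k-1)a .$$

*Lower bound.* We have $L^2(\mathbb P_i)=\mathbb R\oplus\mathcal H_i$, and under any coupling the product of a constant and a mean-zero function has mean zero. Take the corresponding orthogonal decomposition
$$f_i=a_i+\sum_{\emptyset\ne T\subseteq[B]}f_{i,T},\qquad f_{i,T}\in\mathcal H_i^{\otimes T}.$$
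Terms with different $T$ do not interact, so
$$\Sigma=\sum_{i\ne j}a_ia_j+\sum_{T\neq\emptyset}\sum_{i\ne j}\big\langle f_{i,T},A_{ij}^{\otimes|T|}f_{j,T}\big\rangle\ge a^2-\sum_ia_i^2-\Lambda\sum_i(a_i-a_i^2)\ge a^2-\Lambda a .$$
The last step uses $\Lambda\ge1$. Combining the two bounds gives $a\le2k-2+\Lambda$. ∎

**Proof of Lemma 1.** In case 1, $m\ge N/2$, so $\pi_u=0$ for $u<N/2$. In case 3, $\pi_u=p^u(1-p)^{n-u}$ with $p\ge1/2$, which is nondecreasing in $u$.

In case 2, $\pi_u=\sigma_m(u)/n^m$, where $\sigma_m(u)$ counts the surjections from $[m]$ onto $[u]$. We claim that
$$\sigma_m(u)\le\sigma_m(v)\qquad\text{whenever } 0\le u\le v \text{ and } u+v\le m+1 .$$
This is trivial if $u=0$ or $u=v$, which covers $m=1$. For the inductive step, let $1\le u<v$ with $u+v\le m+2$. The hypothesis gives $\sigma_m(u)\le\sigma_m(v-1)$ and $\sigma_m(u-1)\le\sigma_m(v)$. Therefore
$$\sigma_{m+1}(u)=u\big(\sigma_m(u)+\sigma_m(u-1)\big)\le v\big(\sigma_m(v-1)+\sigma_m(v)\big)=\sigma_{m+1}(v).$$
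When $m\ge n$, the claim applies with $v=N-u$. ∎

**Proof of Lemma 2.** Put $\lambda_d=\pi_{N-d}$. For any set $D\ni i$, we have $\mathbb P_i\{D(S)=D\}=\lambda_{|D|}$. The conditional law of $S$ given $D(S)=D$ does not depend on the choice of $i\in D$.

*Weights on disjoint sets.* Define $\kappa_d=\lambda_d-\lambda_{N-d}$ for $1\le d<N/2$, and $\kappa_{N/2}=\lambda_{N/2}$ if $N$ is even. These numbers are nonnegative because the law is top-heavy. For disjoint nonempty sets $D,D'\subseteq[N]$, define the symmetric weights
$$w(D,D')=\begin{cases}\lambda_{\max(|D|,|D'|)}&\text{if } D'=D^c\text{ and }|D|\ne|D'|,\\[2pt] \kappa_d\big/\binom{N-d-1}{d-1}&\text{if }|D|=|D'|=d,\\[2pt]0&\text{otherwise.}\end{cases}$$
For every nonempty $D$ and every $j\notin D$,
$$\sum_{D'\ni j}w(D,D')=\lambda_{|D|}. \tag{3}$$
Indeed, let $d=|D|$. If $d>N/2$, only $D^c$ contributes. If $d\le N/2$, exactly $\binom{N-d-1}{d-1}$ sets of size $d$ contain $j$ and avoid $D$, and together they contribute $\kappa_d$. When $d<N/2$, the complement adds $\lambda_{N-d}$.

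*The coupling.* Fix $i\ne j$. For each sequence $S$ avoiding both indices, output the pair $(S,S)$ with probability $\nu(S)$. For each pair of disjoint sets $D\ni i$ and $D'\ni j$, with probability $w(D,D')$, draw $S$ and $S'$ independently given $D(S)=D$ and $D(S')=D'$. By (3), the marginals are $\mathbb P_i$ and $\mathbb P_j$. In the second case $j\in S$ and $i\in S'$, so the coupling is compatible.

*One bag.* For $u_i\in\mathcal H_i$, let $F(S)=\sum_{i\in D(S)}u_i(S)$. Let $\bar F(D)$ be its conditional mean given $D(S)=D$, with $\bar F(D)=0$ if $\lambda_{|D|}=0$. Expanding the products and then applying Jensen's inequality gives
$$\begin{aligned}\sum_i\|u_i\|^2+A_{[N]}[u]&=\sum_S\nu(S)F(S)^2+\sum_{D,D'}w(D,D')\bar F(D)\bar F(D')\\&\ge\sum_D\lambda_{|D|}\bar F(D)^2+\sum_{D,D'}w(D,D')\bar F(D)\bar F(D').\end{aligned}$$
By the definition of $w$, the last line equals
$$\begin{aligned}&\lambda_N\bar F([N])^2+\sum_{1\le d<N/2}\lambda_{N-d}\sum_{|D|=d}\big(\bar F(D)+\bar F(D^c)\big)^2\\&\quad+\sum_{1\le d\le N/2}\kappa_d\Bigg[\sum_{|D|=d}\bar F(D)^2+\binom{N-d-1}{d-1}^{-1}\sum_{\substack{|D|=|D'|=d\\D\cap D'=\emptyset}}\bar F(D)\bar F(D')\Bigg],\end{aligned}$$
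where pairs $(D,D')$ are ordered. Each bracket is nonnegative by Fact 1, so the whole expression is nonnegative.

*Several bags.* We have shown that the block operator with identities on the diagonal and $A_{ij}$ off the diagonal is positive semidefinite. Its square root provides isometries $U_i$ from $\mathcal H_i$ into a common Hilbert space, with $A_{ij}=U_i^*U_j$. Consequently,
$$\sum_i\|x_i\|^2+(A^{\otimes\ell})_{[N]}[x]=\Big\|\sum_iU_i^{\otimes\ell}x_i\Big\|^2\ge0 .\qquad∎$$

**Proof of Theorem 2.** Apply Theorem 1 with the couplings of Lemma 2 and $\Lambda=1$. ∎

**Setup for the counterexamples.** In Theorems 3 and 5, we take $Y=0$ and $X=(V,W)$ uniform on $[0,1]^2$. A point is *special* if $W\le\theta$, for a parameter $\theta\in(0,1]$.

The base algorithm predicts, at $x$, a real number that encodes $x$ and the set of feature vectors in its bag, through a fixed Borel injection. This algorithm is symmetric. The aggregation rule can then read $x$ and the contents of each bag in $O_i$. Since $B$ is fixed, it also knows $B-|O_i|$. As $B\to\infty$ with $m<n$ fixed, the bags in $O_i$ display every training point other than $i$, for all $i$, with probability tending to one. We define the rules below on this event and extend them arbitrarily elsewhere.

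All aggregated predictions will be nonnegative, so $e_i=\hat\mu_{-i}(X_i)$. We say that the test point *beats* $i$ if $\hat\mu_{-i}(X_N)>\hat\mu_{-i}(X_i)$. If it beats all but at most $k-1$ training points, the lower endpoint of $\widehat C^\alpha(X_N)$ is positive, and the interval misses $Y_N$.

**Proof of Theorem 3.** Take $\theta=1/2$ and $\rho=(n-m)/(n-1)$. The assumption $m\le n/2$ gives $\rho>1/2$. Define $\hat\mu_{-i}$ at $x=(v,w)$ as follows.

- If $x$ is not special, predict $v$.
- If $x$ is special and the number of special points displayed in $O_i$ is not one, predict $1+v$.
- If $x$ is special and exactly one special point $X_j$ is displayed, predict $1+\mathrm{frac}\big(\varepsilon_i(v-V_j)\big)$. Here $\mathrm{frac}(y)=y-\lfloor y\rfloor$, and $\varepsilon_i\in\{\pm1\}$ is the sign (with $+1$ at zero) of
$$T_i=\rho\,(B-|O_i|)-\#\{b\in O_i:j\in S_b\}.$$

This rule is symmetric. Condition on the number $r$ of special points among all $N$. If $r=0$, the test point beats everyone with probability $1/N$. If $r\notin\{0,3\}$, it beats everyone when it is special and has the largest $V$ among the special points. This has probability $(r/N)(1/r)=1/N$.

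Let $r=3$. The test point is special with probability $3/N$, and we then call the other two special points $1$ and $2$. It beats $1$ when $(V_2,V_1,V_N)$ has cyclic orientation $\varepsilon_1$. It beats $2$ when $(V_1,V_2,V_N)$ has cyclic orientation $\varepsilon_2$. These two orientations are opposite, uniformly distributed, and independent of the bags. So the test point beats both with probability $\frac12\mathbb P\{\varepsilon_1\ne\varepsilon_2\}$.

Write $I_j=\mathbf 1\{j\in S\}$ and $p=m/n$. A bag contributes $\xi_1=\rho I_1-(1-I_1)I_2$ to $T_1$, and symmetrically $\xi_2$ to $T_2$. Since $\mathbb E[I_1(1-I_2)]=p\rho$ and $\mathbb E[I_1I_2]=p(1-\rho)$, we get
$$\mathbb E\xi_1=0,\qquad\mathbb E\xi_1^2=p\rho(1+\rho),\qquad\mathbb E\xi_1\xi_2=-p\rho^2(1+\rho).$$
The correlation is thus $-\rho$. By the central limit theorem,
$$\mathbb P\{\varepsilon_1\ne\varepsilon_2\}\to\frac{\arccos(-\rho)}{\pi}>\frac23 .$$
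In the limit, the probability of beating everyone exceeds $1/N$ given $r=3$ and equals $1/N$ otherwise. Since $\mathbb P\{r=3\}>0$, every sufficiently large $B$ proves the claim. ∎

### A.2 Proofs of Section 4

We begin with an inequality for a single bag.

**Lemma 4.** *Consider the bootstrap or subsampling. Fix $d\ge1$ training indices, with inclusion indicators $I_1,\dots,I_d$, and let $t=\sum_jI_j$. If $w$ is a Hilbert-valued function of the bag with $\mathbb E[w\mathbf 1\{t\ge1\}]=0$, then*
$$\sum_{j=1}^d\big\|\mathbb E[wI_j]\big\|^2\le\frac3d\,\mathbb E\big[t\|w\|^2\big].$$

**Proof.** We first find a constant $\gamma$ such that
$$\mathbb E\Big[\frac{(t-\gamma)^2}{t};\,t\ge1\Big]\le3. \tag{4}$$
Let $\mu=\mathbb Et$. If $\mu\le1$, take $\gamma=0$. Otherwise, take $\gamma=\mu$ and let $P_0=\mathbb P\{t=0\}$. By Fact 2,
$$\mathbb E\frac1{t+1}=\int_0^1\mathbb Ex^t\,dx\le\frac1\mu,\qquad\mathbb E\frac1{(t+1)(t+2)}=\int_0^1(1-x)\,\mathbb Ex^t\,dx\le\frac1{\mu^2}.$$
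For $t\ge1$, we have $\frac1t\le\frac1{t+1}+\frac3{(t+1)(t+2)}$, and the right-hand side equals $5/2$ at $t=0$. Hence
$$\mathbb E[1/t;\,t\ge1]\le\frac1\mu+\frac3{\mu^2}-\frac52P_0 .$$
The left-hand side of (4) is therefore
$$\mu-2\mu(1-P_0)+\mu^2\,\mathbb E[1/t;\,t\ge1]\le3+\mu P_0\Big(2-\frac52\mu\Big)\le3 .$$

By summing over coordinates, we may assume that $w$ is real-valued. Let $\beta\in\mathbb R^d$ be a unit vector, and write $\beta=\bar\beta\mathbf 1+\beta^\perp$ with $\beta^\perp\perp\mathbf 1$. Put $L=\sum_j\beta_jI_j-\bar\beta\gamma$. Given $t\ge1$, the included indices form a uniform $t$-subset, so
$$\mathbb E[L^2\mid t]=\bar\beta^2(t-\gamma)^2+\|\beta^\perp\|^2\frac{t(d-t)}{d(d-1)}\le\bar\beta^2(t-\gamma)^2+\|\beta^\perp\|^2\frac td .$$
For $d=1$ the second term is absent. Using (4) and $d\bar\beta^2+\|\beta^\perp\|^2=1$, we obtain $\mathbb E[L^2/t;\,t\ge1]\le3/d$. The assumption on $w$ and the Cauchy–Schwarz inequality now give
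$$\Big(\sum_j\beta_j\mathbb E[wI_j]\Big)^2=\big(\mathbb E[wL;\,t\ge1]\big)^2\le\frac3d\,\mathbb E[tw^2].$$
Taking the supremum over $\beta$ completes the proof. ∎

**Proof of Lemma 3.** Let $g(r)=3H_{r-1}/p$. Call a pair system *good* if it has defect at most $g(|J|)$ on every nonempty $J$. The scalar system $M_{ij}=1$ is good: its defect is $0$ on singletons and at most $1\le g(2)$ on larger sets. By induction, it suffices to show that $A\otimes M$ is good whenever $M$ is.

Fix $J$ with $r=|J|\ge2$, and put $d=r-1$ and $g=g(r)$. Let $t(S)$ be the number of indices of $J$ that appear in $S$. Since $M$ is good, the quadratic form
$$\Phi[x]=M_J[x]+g\sum_{i\in J}\|x_i\|^2$$
is nonnegative. For functions $w_i$ of a bag, with values in $\mathcal G_i$, define
$$Q(w)=\sum_{i,j\in J,\ i\ne j}\mathbb E\langle w_i(S),M_{ij}w_j(S')\rangle+g\sum_{i\in J}\mathbb E_i\|w_i\|^2 .$$
We must prove $Q(u)\ge0$ whenever $\mathbb E_iu_i=0$ for all $i\in J$.

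*Recentering.* Let $x_i=-\mathbb E_i[u_i\mid t\ge1]$ and $w_i=u_i+x_i$. Constants and mean-zero functions do not interact, so
$$Q(u)=Q(w)-\Phi[x]. \tag{5}$$
Moreover $\mathbb E_i[w_i\mathbf 1\{t\ge1\}]=0$, and hence
$$x_i=\mathbb E_iw_i=\sum_{S:\,t(S)=0}\nu(S)w_i(S). \tag{6}$$
Let $c_{ij}=\mathbb E_i[w_i\mathbf 1\{j\in S\}]$ and $J_S=J\cap D(S)$. Under the independent coupling, the two bags differ with probability $p$. Separating the two cases gives
$$Q(w)=\sum_S\nu(S)\Big(M_{J_S}[w(S)]+g\sum_{i\in J_S}\|w_i(S)\|^2\Big)+\frac1p\sum_{i,j\in J,\ i\ne j}\langle c_{ij},M_{ij}c_{ji}\rangle .$$
We bound three parts of this expression.

*Common bags that avoid $J$.* These have total weight $\zeta\le1$ and contribute $\sum_{t(S)=0}\nu(S)\Phi[w(S)]$. By (6) and the Cauchy–Schwarz inequality for $\Phi$,
$$\Phi[x]\le\zeta\sum_{t(S)=0}\nu(S)\Phi[w(S)].$$
So their contribution is at least $\Phi[x]$.

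*Common bags that meet $J$.* Only bags with $1\le t\le d$ contribute, and for these $|J_S|=r-t$. We have
$$g(r)-g(r-t)=\frac3p(H_d-H_{d-t})\ge\frac{3t}{pd}.$$
Since $M$ is good, their total contribution is at least
$$\Delta:=\frac3{pd}\sum_{i\in J}\mathbb E_i\big[t\|w_i\|^2\big].$$

*Bags that differ.* Since $\|M_{ij}\|\le1$, the last term of $Q(w)$ is at least
$$-\frac1p\sum_{i\in J}\sum_{j\in J\setminus\{i\}}\|c_{ij}\|^2 .$$
Lemma 4, applied under $\mathbb P_i$ to the $d$ indices of $J\setminus\{i\}$, shows that this is at least $-\Delta$.

Adding the three bounds gives $Q(w)\ge\Phi[x]$. By (5), $Q(u)\ge0$. ∎

**Proof of Theorem 4.** By Lemma 3, Theorem 1 applies with $\Lambda=3H_n/p$. The miscoverage is thus at most $2\alpha+3H_n/(np)$, and $H_n\le1+\ln n$. ∎

### A.3 Proofs of Section 5

For a list $\mathbf v=(v_1,\dots,v_r)$ of distinct numbers in $[0,1]$, let $\mathrm{sgn}(\mathbf v)=\prod_{l<l'}\mathrm{sign}(v_{l'}-v_l)$. Define
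$$\varepsilon_i=(-1)^{r-i}\,\mathrm{sgn}(\mathbf v_{-i}),\qquad h_i(v)=\prod_{l\ne i}\mathrm{sign}(v-v_l),\qquad\psi_i(v)=4+\varepsilon_i\big(v-2h_i(v)\big).$$
The function $\psi_i$ is at least $1$ on $[0,1]$. It depends on the position $i$ and on the other entries of the list, but not on $v_i$.

**Lemma 5** (Simultaneous failure). *If $\mathrm{sgn}(\mathbf v)=1$ and $\prod_l\mathrm{sign}(v-v_l)=1$, then $\psi_i(v)>\psi_i(v_i)$ for all $i\in[r]$. For i.i.d. uniform $v_1,\dots,v_r,v$, this condition has probability at least $1/4$.*

**Proof.** We have $\varepsilon_ih_i(v_i)=\mathrm{sgn}(\mathbf v)=1$ and $h_i(v)=\mathrm{sign}(v-v_i)$. With $y=\varepsilon_i(v-v_i)\in[-1,1]\setminus\{0\}$, it follows that
$$\psi_i(v)-\psi_i(v_i)=y-2\,\mathrm{sign}(y)+2>0 .$$
The first condition has probability at least $1/2$. The number of entries above $v$ is uniform on $\{0,\dots,r\}$ and independent of the relative order of $\mathbf v$. It is even with probability at least $1/2$. ∎

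**Proof of Theorem 5.** We use the setup of Appendix A.1. In each part, we specify a *true order* of the special training points, which depends only on the bags and on $W_1,\dots,W_n$. We also specify how the rule for $\hat\mu_{-i}$ guesses this order, including the position of $i$ itself. The rule predicts $0$ at non-special points. At a special point $(v,w)$, it predicts $\psi(v)$, computed from the guessed position of $i$ and the guessed list of the other special $V$-values.

Call a special training point *informed* if its guess is correct, and let $U$ be the number of special training points that are not informed. A special test point beats every non-special point. On the event of Lemma 5 for the true order, it also beats every informed point. The $V$-values, the variable $W_N$, and the collection of bags and training $W$-values are mutually independent. Therefore
$$\mathbb P\{Y_N\notin\widehat C^\alpha(X_N)\}\ge\frac\theta4\,\mathbb P\{U\le k-1\}-o(1). \tag{7}$$
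Here and below, $o(1)$ refers to $B\to\infty$. We write $p=m/n$ and $p'=(m-1)/(n-1)\le p$.

*Parts 1 and 2.* Let $K_l$ be the number of bags containing $l$. The true order sorts the special points by $K_l$, with ties broken by $W_l$. The rule for $i$ knows $K_i=B-|O_i|$, and replaces each other count by
$$\tilde K_{il}=\#\{b\in O_i:l\in S_b\}+p'K_i .$$
This rule is symmetric.

Let $\sigma^2=2Bp(1-p')$, which is the variance of $K_l-K_{l'}$ for $l\ne l'$. For fixed $\delta>0$, the central limit theorem gives
$$\mathbb P\{|K_l-K_{l'}|\le2\delta\sigma\}\le2\delta+o(1).$$
The error $\tilde K_{il}-K_l$ is a sum of $B$ independent copies of $I_i(p'-I_l)$. It has mean zero and variance $Bpp'(1-p')=p'\sigma^2/2$. By Chebyshev's inequality,
$$\mathbb P\{|\tilde K_{il}-K_l|>\delta\sigma\}\le\frac{p'}{2\delta^2}.$$
If neither event occurs for any pair of special training points, then $U=0$. The expected number of ordered pairs of such points is at most $n^2\theta^2$, and being special is independent of the bags. Thus
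$$\mathbb P\{U>0\}\le n^2\theta^2\Big(\delta+\frac{p'}{2\delta^2}\Big)+o(1).$$

For part 1, we have $p'=0$. Take $\theta=1$, then $\delta$ small, then $B$ large, and apply (7).

For part 2, take $\delta=p^{1/3}$ and $\theta=p^{-1/6}/(2n)\le1$. Then $\mathbb P\{U>0\}\le3/8+o(1)$, and (7) gives miscoverage at least
$$\frac5{64}\cdot\frac{(n/m)^{1/6}}n-o(1).$$
Since $5/64>1/13$, this proves the claim for large $B$.

*Part 3.* The true order now sorts the special points by the label of the first bag containing them, with ties broken by $W_l$. The rule for $i$ knows its own first label, which is the smallest element of $[B]\setminus O_i$. For each other special point, it uses the first bag in $O_i$ containing that point.

With probability $1-o(1)$, every training point appears in some bag. On this event, a special point $i$ is informed unless it belongs to the first bag of another special point. For a given pair, this has probability $p'$. Taking $\theta=\frac12\sqrt{\alpha/m}$, we get
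$$\mathbb EU\le n(n-1)\theta^2p'+o(1)\le\frac{n\alpha}4+o(1).$$
Since $\alpha N\ge1$, we have $k\ge\alpha N/2$. Markov's inequality then gives $\mathbb P\{U\ge k\}\le1/2+o(1)$. By (7), the miscoverage is at least $\frac1{16}\sqrt{\alpha/m}-o(1)$, which proves the claim for large $B$. ∎
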